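\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dphi}{\Delta_{\phi}}
\newcommand{\DPhi}{\Delta_{\Phi}}

\title{\LARGE\bfseries
A Short Stability Proof for a Finite-Excitation Adaptive Observer
of One-Sided Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taghavifar and Delgado Aguilar proved ultimate boundedness of the state and parameter errors of an adaptive observer for one-sided Lipschitz, quadratically inner-bounded systems with bounded disturbances. Their theorem requires an observer LMI, a finitely exciting history stack recorded in the design domain, a gain condition and, in the regional case, an invariance condition. This paper gives a shorter, self-contained proof under the same hypotheses. The history-stack term is handled by expanding the square of each stored residual, which removes the aggregate residual, its estimate and the weighted Young inequality from the argument. The original theorem is recovered with all its constants. The proof also gives an offset that is never larger and contains neither the regressor bound nor the excitation level.
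\end{abstract}

\section{Introduction}

Parameter convergence in adaptive observers classically rests on persistent excitation \cite{NA}. Concurrent learning replaces this requirement by a rank condition on finitely many stored data \cite{KRCD}, and its integral form needs no state derivatives \cite{PKD}. When only an output is measured, the data are built from state estimates, so the true parameter satisfies each stored regression only up to a residual \cite{K,OBK}.

Taghavifar and Delgado Aguilar \cite{TD} combined such data with a linear matrix inequality (LMI) design for one-sided Lipschitz (OSL), quadratically inner-bounded (QIB) systems \cite{AM}. Their main result \cite[Thm.~1]{TD} is an explicit bound on the joint state and parameter error. Its proof, the only one we know of, uses four lemmas. Two of them concern an aggregate residual, obtained by multiplying each residual by its transposed regressor and summing. One separates this vector from the parameter error by a Young inequality weighted with the excitation level, and the other estimates its norm. A similar aggregate appears in \cite{OBK}.

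The aggregate is unnecessary. The term that a stored sample contributes to the Lyapunov derivative is the cross term in the square of that sample's residual, so a bound on the residual already is the required dissipation inequality. This device is classical for instantaneous gradient updates, as in the analysis of the Widrow--Hoff rule \cite{CLW,HSK} and of robust adaptive laws \cite{IS}. It is also related to reading the rank condition as strong convexity of a stored loss \cite{Patil}. We claim only its application to this theorem. The Lyapunov function, the S-procedure step, the coupling matrix and the continuation argument are those of \cite{TD}.

The contributions, under the hypotheses of \cite[Thm.~1]{TD}, are: (i) a direct proof of that theorem in its regional and global forms, (ii) an offset that needs no bound on the regressor and never exceeds the original one, and (iii) an example showing that neither term of this offset can be reduced by a constant factor.

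\section{Problem Formulation}

The plant is
\begin{equation}
\label{eq:plant}
\dot x=f_0(x,u)+\Phi(x,u)\theta+Dd,\qquad y=Cx,
\end{equation}
where $f_0(x,u)\triangleq Ax+Bu+\phi(x,u)$, $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The constant $\theta\in\R^q$ and the disturbance $d\in\R^{n_d}$ are unknown. The matrices and the maps $\phi,\Phi$ are known, and the maps are locally Lipschitz in $x$. Norms are Euclidean or induced. For a state estimate $\hat x$, write $e\triangleq x-\hat x$ and
\[
\Dphi\triangleq\phi(x,u)-\phi(\hat x,u),\quad
\DPhi\triangleq\Phi(x,u)-\Phi(\hat x,u).
\]

\begin{assumption}
\label{ass:domain}
For all $t\ge0$, the state $x(t)$ exists and lies in $\mathcal X$, the input lies in a compact set $\mathcal U$, and $\|d(t)\|\le\bar d$. Also $\theta\in\Omega_\theta\triangleq\{\vartheta:\|\vartheta\|\le\bar\theta\}$. The design domain is
\[
\mathcal D_e\triangleq\{(x,\hat x,u)\in\mathcal X\times\hat{\mathcal X}\times\mathcal U:\|x-\hat x\|\le r_e\},
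\]
where $r_e>0$ and the compact set $\hat{\mathcal X}$ contains the closed $r_e$-ball about each point of $\mathcal X$. In the global case, $r_e=\infty$ and $\hat{\mathcal X}=\R^n$ instead.
\end{assumption}

Thus a trajectory is in $\mathcal D_e$ exactly when $\|e\|\le r_e$.

\begin{assumption}
\label{ass:phi}
There are constants $\rho,\alpha,\beta,\ell_\phi$ such that, on $\mathcal D_e$,
\begin{gather}
e^\top\Dphi\le\rho\|e\|^2,\quad
\|\Dphi\|^2\le\alpha\|e\|^2+\beta e^\top\Dphi,\label{eq:oslqib}\\
\|\Dphi\|\le\ell_\phi\|e\|.\label{eq:philip}
\end{gather}
\end{assumption}

\begin{assumption}
\label{ass:Phi}
There are $\ell_\Phi,\bar\Phi>0$ such that, on $\mathcal D_e$,
\begin{align}
\|\DPhi\|&\le\ell_\Phi\|e\|,\label{eq:Philip}\\
\|\Phi(\hat x,u)\|&\le\bar\Phi.\label{eq:Phibound}
\end{align}
\end{assumption}

Put $\kappa_\Phi\triangleq\ell_\Phi\bar\theta$. We specify the symmetric block matrices $\mathcal Q,\mathcal M_j$ of \cite{TD} by their quadratic forms in $\xi=\col(e,v,w,d)$:
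\begin{align*}
\xi^\top\mathcal Q\xi&=2e^\top\big[(PA-YC)e+P(v+w+Dd)\big]\\
&\quad+a_e\|e\|^2-a_d\|d\|^2,\\
\xi^\top\mathcal M_1\xi&=2\rho\|e\|^2-2e^\top v,\\
\xi^\top\mathcal M_2\xi&=\alpha\|e\|^2+\beta e^\top v-\|v\|^2,\\
\xi^\top\mathcal M_3\xi&=\kappa_\Phi^2\|e\|^2-\|w\|^2.
\end{align*}

\begin{assumption}
\label{ass:lmi}
For some $P=P^\top\succ0$, $Y\in\R^{n\times p}$, scalars $a_e,a_d$ and multipliers $\tau_j\ge0$,
\begin{equation}
\label{eq:lmi}
\mathcal Q+\tau_1\mathcal M_1+\tau_2\mathcal M_2+\tau_3\mathcal M_3\preceq0.
\end{equation}
\end{assumption}

Taking $e=v=w=0$ shows that $a_d\ge0$. The signs of $P$ and $\tau_j$ are left implicit in \cite{TD}, whose proof uses both.

\section{Observer and Estimated-State Data}

With $L\triangleq P^{-1}Y$, the observer of \cite{TD} is
\begin{equation}
\label{eq:observer}
\dot{\hat x}=f_0(\hat x,u)+\Phi(\hat x,u)\hat\theta+L(y-C\hat x).
\end{equation}

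\begin{definition}
For $\Delta>0$ and $t_i\ge\Delta$, the data recorded on the window $W_i\triangleq[t_i-\Delta,t_i]$ are
\begin{align*}
\mathcal Y_i&\triangleq y(t_i)-y(t_i-\Delta)-\int_{W_i}Cf_0(\hat x,u)\,d\tau,\\
\mathcal G_i&\triangleq\int_{W_i}C\Phi(\hat x,u)\,d\tau.
\end{align*}
\end{definition}

One signal drives both the state error and the data error:
\begin{equation}
\label{eq:eta}
\begin{aligned}
\eta&\triangleq\dot x-f_0(\hat x,u)-\Phi(\hat x,u)\theta\\
&=Ae+\Dphi+\DPhi\theta+Dd.
\end{aligned}
\end{equation}
Indeed, let $\tilde\theta\triangleq\theta-\hat\theta$. Comparing the first line of \eqref{eq:eta} with \eqref{eq:observer}, and integrating it over $W_i$, gives respectively
\begin{align}
\dot e&=\eta-LCe+\Phi(\hat x,u)\tilde\theta,\label{eq:edot}\\
r_i&\triangleq\mathcal Y_i-\mathcal G_i\theta=\int_{W_i}C\eta\,d\tau.\label{eq:ri}
\end{align}

\section{Finite-Excitation Adaptive Law}

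A stack of $N$ data pairs is frozen at $T_F\triangleq\max_it_i$. All sums below run over $i=1,\dots,N$.

\begin{definition}
The stack is finitely exciting with level $\sigma_N>0$ if $\sum_i\mathcal G_i^\top\mathcal G_i\succeq\sigma_NI_q$, that is,
\begin{equation}
\label{eq:fe}
\sum_i\|\mathcal G_i\vartheta\|^2\ge\sigma_N\|\vartheta\|^2
\quad\text{for all }\vartheta\in\R^q.
\end{equation}
\end{definition}

Fix $\Gamma=\Gamma^\top\succ0$, $k_c>0$ and a design map $\Psi:\hat{\mathcal X}\times\mathcal U\to\R^{p\times q}$. Let $\varepsilon_i\triangleq\mathcal Y_i-\mathcal G_i\hat\theta$. The update law is $\dot{\hat\theta}=\Proj_{\Omega_\theta}(\hat\theta,\nu)$, with $\hat\theta(0)\in\Omega_\theta$ and
\begin{equation}
\label{eq:nu}
\nu\triangleq\Gamma\Psi(\hat x,u)^\top Ce+k_c\Gamma\sum_i\mathcal G_i^\top\varepsilon_i.
\end{equation}
Here $Ce=y-C\hat x$ is measured, and the sum is omitted before $T_F$. As in \cite{TD}, the projection is one that satisfies
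\begin{equation}
\label{eq:proj}
\tilde\theta^\top\Gamma^{-1}\dot{\hat\theta}\ge\tilde\theta^\top\Gamma^{-1}\nu.
\end{equation}
Also as in the proof there, solutions are understood to be locally absolutely continuous and to continue as long as they remain bounded. Differential relations hold almost everywhere.

\section{Stability Analysis}

Let $z\triangleq\col(e,\tilde\theta)$ and
\[
V\triangleq e^\top Pe+\tilde\theta^\top\Gamma^{-1}\tilde\theta.
\]
Then $\underline\lambda\|z\|^2\le V\le\bar\lambda\|z\|^2$, where $\underline\lambda$ and $\bar\lambda$ are the extreme eigenvalues of $\operatorname{diag}(P,\Gamma^{-1})$. Put $\mathcal M_\Psi\triangleq P\Phi(\hat x,u)-C^\top\Psi(\hat x,u)$, let $\bar m_\Psi$ be the supremum of $\|\mathcal M_\Psi\|$ over $\hat{\mathcal X}\times\mathcal U$, and set
\[
Q_N\triangleq\begin{bmatrix}a_e&-\bar m_\Psi\\-\bar m_\Psi&k_c\sigma_N\end{bmatrix},
\qquad
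\mu\triangleq\frac{\lambda_{\min}(Q_N)}{\bar\lambda}.
\]
The rate $\mu$ is positive under the gain condition
\begin{equation}
\label{eq:gain}
\bar m_\Psi^2<a_ek_c\sigma_N.
\end{equation}
Finally, let $c_e\triangleq\|C\|(\|A\|+\ell_\phi+\kappa_\Phi)$ and $c_d\triangleq\|CD\|$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:domain}--\ref{ass:lmi}, \eqref{eq:fe} and \eqref{eq:gain} hold. Suppose that on the stored windows the trajectory lies in $\mathcal D_e$, with $\|e\|\le\bar e_s$ and $\|d\|\le\bar d_s$. Define
\[
\bar r\triangleq\Delta(c_e\bar e_s+c_d\bar d_s),\qquad
c_\star\triangleq a_d\bar d^2+k_cN\bar r^2,
\]
and let $c\ge c_\star$ satisfy
\begin{equation}
\label{eq:region}
\max\{V(T_F),c/\mu\}<\lambda_{\min}(P)r_e^2,
\end{equation}
which is automatic in the global case. Then for all $t\ge T_F$ the trajectory stays in $\mathcal D_e$ and, with $\omega(t)\triangleq\exp(-\mu(t-T_F))$,
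\begin{gather}
V(t)\le\omega(t)V(T_F)+\frac c\mu\big(1-\omega(t)\big),\label{eq:Vbound}\\
\|z(t)\|^2\le\frac{\bar\lambda}{\underline\lambda}\omega(t)\|z(T_F)\|^2
+\frac c{\underline\lambda\mu}\big(1-\omega(t)\big),\label{eq:zbound}\\
\limsup_{t\to\infty}\|z(t)\|\le\sqrt{c/(\underline\lambda\mu)}.\label{eq:radius}
\end{gather}
In particular, the errors are uniformly ultimately bounded. Moreover,
\begin{equation}
\label{eq:cs}
c_\star\le c_s\triangleq a_d\bar d^2+\frac{k_c}{\sigma_N}\big(\chi_e\bar e_s^2+\chi_d\bar d_s^2\big),
\end{equation}
where $\bar g\triangleq\Delta\|C\|\bar\Phi$, $\chi_e\triangleq2N^2\bar g^2c_e^2\Delta^2$ and $\chi_d\triangleq2N^2\bar g^2c_d^2\Delta^2$.
\end{theorem}

The case $c=c_s$ is \cite[Thm.~1]{TD}. That the stored windows lie in $\mathcal D_e$ is the data-domain hypothesis used there (see \cite[Lem.~2]{TD}). In the regional case it always permits $\bar e_s=r_e$ and $\bar d_s=\bar d$.

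\begin{proof}
On the stored windows, \eqref{eq:eta}, \eqref{eq:philip} and \eqref{eq:Philip} give $\|C\eta\|\le c_e\bar e_s+c_d\bar d_s$, so $\|r_i\|\le\bar r$ by \eqref{eq:ri}. Since $r_i=\varepsilon_i-\mathcal G_i\tilde\theta$, expanding the square and dropping $\|\varepsilon_i\|^2$ yields
\begin{equation}
\label{eq:key}
-2\tilde\theta^\top\mathcal G_i^\top\varepsilon_i\le\bar r^2-\|\mathcal G_i\tilde\theta\|^2.
\end{equation}

Let $[T_F,T)$ be the largest interval on which the solution exists and $\|e\|<r_e$. It is nonempty by \eqref{eq:region}. On it, $\xi=\col(e,\Dphi,\DPhi\theta,d)$ makes every $\xi^\top\mathcal M_j\xi$ nonnegative, by \eqref{eq:oslqib} and \eqref{eq:Philip}. Hence \eqref{eq:lmi} gives $\xi^\top\mathcal Q\xi\le0$, and so
\begin{equation}
\label{eq:diss}
2e^\top P(\eta-LCe)\le a_d\bar d^2-a_e\|e\|^2.
\end{equation}
Differentiate $V$ using \eqref{eq:edot}, \eqref{eq:nu} and \eqref{eq:proj}, and then insert \eqref{eq:diss}, \eqref{eq:key} and \eqref{eq:fe}:
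\begin{align*}
\dot V&\le2e^\top P(\eta-LCe)+2e^\top\mathcal M_\Psi\tilde\theta
-2k_c\sum_i\tilde\theta^\top\mathcal G_i^\top\varepsilon_i\\
&\le c_\star-a_e\|e\|^2+2\bar m_\Psi\|e\|\|\tilde\theta\|-k_c\sigma_N\|\tilde\theta\|^2\\
&\le c-\lambda_{\min}(Q_N)\|z\|^2\le c-\mu V.
\end{align*}
Integration gives \eqref{eq:Vbound} on $[T_F,T)$, so $V\le\max\{V(T_F),c/\mu\}$ there. By \eqref{eq:region}, $z$ stays in a compact subset of $\{z:\|e\|<r_e\}$, which forces $T=\infty$. The quadratic bounds on $V$ now give \eqref{eq:zbound} and \eqref{eq:radius}.

Lastly, $\|\mathcal G_i\|\le\bar g$ by \eqref{eq:Phibound}, so \eqref{eq:fe} implies $1\le N\bar g^2/\sigma_N$. Multiplying this by $N\bar r^2\le2N\Delta^2(c_e^2\bar e_s^2+c_d^2\bar d_s^2)$ gives \eqref{eq:cs}.
\end{proof}

The disturbance-free statement \cite[Cor.~1]{TD} follows as well.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, if $d\equiv0$, then
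\[
\limsup_{t\to\infty}\|z(t)\|
\le\sqrt{\frac{k_cN}{\underline\lambda\mu}}\,\Delta c_e\bar e_s
\le\sqrt{\frac{k_c\chi_e}{\underline\lambda\mu\sigma_N}}\,\bar e_s.
\]
If also $\sum_i\mathcal G_i^\top r_i=0$, then $\|z(t)\|^2\le(\bar\lambda/\underline\lambda)\,\omega(t)\|z(T_F)\|^2$ for $t\ge T_F$.
\end{corollary}

\begin{proof}
For the first claim, take $\bar d=\bar d_s=0$ and $c=c_\star$ in \eqref{eq:radius} and use \eqref{eq:cs}. In the second case, $\sum_i\tilde\theta^\top\mathcal G_i^\top\varepsilon_i=\sum_i\|\mathcal G_i\tilde\theta\|^2$. Using this in place of \eqref{eq:key} gives $\dot V\le-\mu V$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:diss} and the bound $\|r_i\|\le\bar r$ reprove what is needed from Lemmas~1 and~2 of \cite{TD}. The line \eqref{eq:key} replaces the estimates in its Lemmas~4 and~5. The last paragraph of the proof of Theorem~\ref{thm:main} serves only to compare constants, and it is the only place where \eqref{eq:Phibound} is used. Thus \eqref{eq:Vbound}--\eqref{eq:radius} hold without a regressor bound.
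\end{remark}

\section{Numerical Comparison and Discussion}

For $\bar d=\bar d_s=0$ and $c_e\bar e_s>0$, the ratio of the two offsets is $c_s/c_\star=2N\bar g^2/\sigma_N$. The example in \cite{TD} reports $N=5$, $\Delta=\|C\|=1$, $\bar\Phi=1.69$ and $\sigma_N=0.05$. With these values the ratio is about $571$. The certified radius \eqref{eq:radius} therefore shrinks by a factor of about $24$, for the same observer and the same rate $\mu$.

The offset $c_\star$ cannot be improved by a constant factor. Consider the scalar plant
\[
\dot x=-x+u\theta+d,\qquad y=x,
\]
in the global case, with $\theta=0$, $\bar\theta=2$ and $d\equiv1$. Let $u=1$ on $[0,1]$ and $u=0$ afterwards. Choose $L=0$, $\Psi=u$ and $P=\Gamma=k_c=N=\Delta=t_1=1$, so that $\bar m_\Psi=0$ and $\sigma_N=1$.

Since $\phi=0$ and $\DPhi=0$, we may take $\rho=\alpha=\beta=0$ and any $\kappa_\Phi=\kappa\in(0,\frac12)$. With $a_e=1-2\kappa$, $a_d=1$ and $(\tau_1,\tau_2,\tau_3)=(1,0,1/\kappa)$, the quadratic form of the matrix in \eqref{eq:lmi} is
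\[
-(e-d)^2-(w-\kappa e)^2/\kappa\le0,
\]
and $\mu=1-2\kappa$.

Start from $e(0)=0$ and $\hat\theta(0)=1$, an interior point of $\Omega_\theta$ where the usual projection is inactive. Then $e=0$ and $\tilde\theta=-1$ on $[0,1]$. Hence $r_1=1$, and with $\bar e_s=0$ and $\bar d=\bar d_s=1$ both terms of $c_\star$ equal $1$. For $t>1$ we have $\varepsilon_1=0$, $\tilde\theta=-1$ and $\dot e=1-e$. Therefore $V(t)\to2$, while $c_\star/\mu=2/(1-2\kappa)$. Letting $\kappa\to0$ shows that Theorem~\ref{thm:main} fails if either term of $c_\star$ is multiplied by a fixed number less than one.

\section{Conclusion}

Under the original LMI, data-domain, excitation, gain and invariance conditions, the stability theorem of \cite{TD} follows from one Lyapunov computation in which each stored residual is squared separately. The argument needs no aggregate residual, keeps the decay rate, and gives an offset no larger than the original one.

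\end{document}
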